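# A THREE-INEQUALITY PROOF OF EXACT RECOVERY FROM STATIONARITY IN GRAPH MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph matching is often relaxed to a nonconvex quadratic program over doubly stochastic matrices. Local methods for this program find stationary points, which need not be correct matchings. A recent theorem shows that, under a separation condition with constant $c_n$, the ground truth is the only stationary point with objective gap below $c_n^2/2$. We prove this theorem by one chain of three inequalities, in which separation, stationarity and the bound on the edge weights are each used once. The argument needs neither symmetry nor zero diagonals, and it raises the threshold from $c_n^2/2$ to $4c_n^2$. A separate construction shows that the constant $4$ is optimal, even for simple graphs.

## 1 INTRODUCTION

Graph matching asks for a bijection between the vertices of two graphs that aligns as many edges as possible. For adjacency matrices $A$ and $B$, this is the quadratic assignment problem

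$$\max_{P\in\Pi_{n\times n}} \mathcal Z(P),\qquad \mathcal Z(X):=\langle A,XBX^\top\rangle=\langle AX,XB\rangle, \tag{1}$$

where $\Pi_{n\times n}$ is the set of permutation matrices and $\langle U,V\rangle=\mathrm{Tr}(U^\top V)$.

Since (1) is NP-hard, many algorithms instead run Frank–Wolfe ascent over the doubly stochastic matrices (Vogelstein et al., 2015). The refinement stage of the LiDP algorithm (Anonymous, 2027) is of this kind. The main theoretical result of that paper, its Theorem 4, identifies every nearly optimal stationary point with the ground truth under a separation condition.

However, the proof there takes a detour. It expands the stationarity condition around the ground truth, which produces a linear term that needs its own estimate. The separation condition is therefore applied twice, once to that term and once to the objective gap. We expand around the stationary point instead, where the linear term has the right sign by definition. This gives two results:

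1. **A simpler proof of a stronger statement.** With $t=n-\mathrm{Tr}(\widehat X)$, the objective gap of a stationary point $\widehat X$ lies between $2c_nt$ and $t^2$. It is therefore zero or at least $4c_n^2$. The only outside result used is the Birkhoff–von Neumann theorem.
2. **Optimality of the threshold.** There are simple graphs with a spurious stationary point at which every step of the proof is an equality.

The whole recovery proof is display (8) in Appendix A and the few lines that follow it. It does not depend on the second result.

## 2 Related Work

**Indefinite Relaxations.** Lyzinski et al. (2016) show that the global maximizer of the relaxation is the ground truth for sufficiently correlated Bernoulli graphs. They prove an inequality for pairs of permutations and extend it by the Birkhoff–von Neumann theorem. Fang et al. (2018) show that, in correlated random models, Frank–Wolfe ascent reaches the ground truth in two steps with high probability from a sufficiently accurate start. The closest work is Anonymous (2027), to which the separation condition and the deterministic recovery statement are due. The first of our three inequalities is the growth bound of that paper, which we reprove by the same averaging.

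**Sharp Optima.** Linear growth of the objective gap away from the solution set is known as sharpness (Burke & Ferris, 1993). Davis et al. (2018, Lemma 2.1 of the arXiv version) exclude spurious stationary points near the minimizers of a sharp, weakly convex function by trapping the gap between a linear and a quadratic function of the distance. Our proof follows their pattern. Their lemma is stated in the Euclidean norm and takes the curvature constant as given, and we do not invoke it. We use instead an entrywise estimate that gives the exact constant in terms of $n-\mathrm{Tr}(X)$.

## 3 Preliminary

### 3.1 Doubly Stochastic Relaxation

Let

$$\mathcal B_n:=\{X\in\mathbb R^{n\times n}: X\ge0,\ X\mathbf 1=X^\top\mathbf 1=\mathbf 1\}. \tag{2}$$

The Birkhoff–von Neumann theorem (Birkhoff, 1946) states that $\mathcal B_n$ is the convex hull of $\Pi_{n\times n}$.

**Definition 1** (First-Order Stationary Point)**.** *A matrix $\widehat X\in\mathcal B_n$ is a first-order stationary point of $\mathcal Z$ over $\mathcal B_n$ if*

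$$\langle\nabla\mathcal Z(\widehat X),\,Y-\widehat X\rangle\le0,\qquad\forall\, Y\in\mathcal B_n. \tag{3}$$

### 3.2 Separation Condition

We label the vertices so that the ground truth is $I$, and call $\mathcal Z(I)-\mathcal Z(X)$ the objective gap of $X$.

**Definition 2** (Separation)**.** *For $c_n>0$, the pair $(A,B)$ is $c_n$-separated if*

$$\mathcal Z(I)-\langle A,PBQ^\top\rangle\ge c_n\big(2n-\mathrm{Tr}(P)-\mathrm{Tr}(Q)\big),\qquad\forall\,P,Q\in\Pi_{n\times n}. \tag{4}$$

For symmetric $A$ we have $\langle A,PBQ^\top\rangle=\mathrm{Tr}(APBQ^\top)$, so (4) is exactly condition (9) of Anonymous (2027).

## 4 THE THREE-INEQUALITY METHOD

### 4.1 Exact Recovery

The argument rests on two observations about $t=n-\mathrm{Tr}(X)$, the fractional number of mismatched vertices. First, separation makes the gap at least $2c_nt$ at every feasible point. Second, stationarity makes the gap at most $t^2$, whether or not the pair is separated. These bounds are incompatible when $0<t<2c_n$, which leads to the following theorem.

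**Theorem 1** (Exact Recovery below the Gap $4c_n^2$)**.** *Let $A,B\in[0,1]^{n\times n}$ be $c_n$-separated. Then $I$ is the only first-order stationary point $\widehat X$ of $\mathcal Z$ over $\mathcal B_n$ that can satisfy*

$$\mathcal Z(I)-\mathcal Z(\widehat X)<4c_n^2. \tag{5}$$

Theorem 4 of Anonymous (2027) is the special case in which $A$ and $B$ are symmetric with zero diagonal and the gap is below $c_n^2/2$.

### 4.2 Optimality of the Threshold

We next ask whether a longer argument could give a better constant. It could not, even under the original symmetry and zero-diagonal assumptions.

**Theorem 2** (Optimality of the Constant)**.** *For every integer $m\ge1$ and all sufficiently large $n$, there is a simple graph on $n$ vertices, with adjacency matrix $A=B$, such that $(A,B)$ is $m$-separated and some first-order stationary point $R\ne I$ satisfies*

$$\mathcal Z(I)-\mathcal Z(R)=4m^2. \tag{6}$$

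## 5 Comparison with the Earlier Proof

Write $\Delta=\widehat X-I$ and $t=n-\mathrm{Tr}(\widehat X)$. Table 1 lists the steps of the two proofs.

Table 1: Steps in the two proofs of exact recovery.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Growth of the gap | Average (4) over $P$ and $Q$ | Same |
| Stationarity | Compute the gradient using symmetry, then expand it around $I$ | Drop a nonpositive term, without computing the gradient |
| Linear term at $I$ | Apply (4) again with $Q=I$ and average, giving $\langle AB,\Delta\rangle\le-c_nt$ | Does not arise |
| Quadratic term | At most $4t^2$, through the $\ell_1$ norm of $\Delta$ | At most $t^2$, entry by entry |
| Threshold | $c_n^2/2$ | $4c_n^2$ (optimal) |

Removing the linear term shortens the proof and gains a factor of $2$. The entrywise estimate gains the remaining factor of $4$.

## 6 Conclusion

Exact recovery from stationarity follows from comparing a linear lower bound and a quadratic upper bound on the objective gap. The comparison covers directed weighted graphs with loops and yields the best possible constant. As in the original theorem, separation is a hypothesis. We have not addressed the range of correlated random graphs in which it holds.

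## A Proof of the Theorem about Exact Recovery

**Theorem 1** (Exact Recovery below the Gap $4c_n^2$)**.** *Let $A,B\in[0,1]^{n\times n}$ be $c_n$-separated. Then $I$ is the only first-order stationary point $\widehat X$ of $\mathcal Z$ over $\mathcal B_n$ that can satisfy*

$$\mathcal Z(I)-\mathcal Z(\widehat X)<4c_n^2. \tag{7}$$

*Proof.* Let $X\neq I$ be stationary, so that $t:=\sum_i(1-X_{ii})>0$. We claim that

$$2c_nt\ \overset{\text{(a)}}{\le}\ \mathcal Z(I)-\mathcal Z(X)\ \overset{\text{(b)}}{\le}\ \langle A-AX,\;B-XB\rangle\ \overset{\text{(c)}}{\le}\ t^2. \tag{8}$$

(a) Both sides of (4) are affine in each of $P$ and $Q$, so (4) extends to their convex hull $\mathcal B_n$. Take $P=Q=X$.

(b) Since $\mathcal Z$ is a quadratic form, $\mathcal Z(I)-\mathcal Z(X)=\langle\nabla\mathcal Z(X),I-X\rangle+\mathcal Z(I-X)$. The first term is nonpositive by (3), and the second is the stated inner product by (1).

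(c) The entry $(AX)_{ij}$ is a weighted average of numbers in $[0,1]$ in which $A_{ij}$ has weight $X_{jj}$, so $|(A-AX)_{ij}|\le1-X_{jj}$. Likewise $|(B-XB)_{ij}|\le1-X_{ii}$. Multiply and sum over $i,j$.

The two ends of (8) give $t\ge2c_n$, so by (a) the gap is at least $4c_n^2$. □

Taking $c_n=\gamma n/8$ improves the threshold $\gamma^2n^2/128$ in Corollary 1 of Anonymous (2027), under the same hypothesis.

**Corollary 1** (Correlated Erdős–Rényi Graphs)**.** *Let $A,B$ be correlated Erdős–Rényi graphs with edge probability $q$ and $\mathbb P(B_{ij}=1\mid A_{ij}=1)=s$, where $\gamma:=q(s-q)>0$. On the event that $(A,B)$ is $(\gamma n/8)$-separated, every first-order stationary point with gap below $\gamma^2n^2/16$ equals $I$.*

## B Proof of the Theorem about Optimality

**Theorem 2** (Optimality of the Constant)**.** *For every integer $m\ge1$ and all sufficiently large $n$, there is a simple graph on $n$ vertices, with adjacency matrix $A=B$, such that $(A,B)$ is $m$-separated and some first-order stationary point $R\ne I$ satisfies $\mathcal Z(I)-\mathcal Z(R)=4m^2$.*

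*Proof.* Take vertices $u_1,\dots,u_m,v_1,\dots,v_m$, a set $M$ of $2m$ further vertices, and a set $W$ of the remaining $n-4m$. Partition them into *classes*: the $m$ pairs $\{u_a,v_a\}$ and the singletons of $M\cup W$. Outside $W$, join every $u_a$ to every $v_b$ and to every vertex of $M$, and add no other edges. For every two distinct classes, at least one of which lies in $W$, toss an independent fair coin and insert all or none of the edges between them. Let $R$ swap $u_a$ and $v_a$ for every $a$.

For permutation matrices with $P_{i\sigma(i)}=Q_{j\tau(j)}=1$, put

$$L(P,Q):=\mathcal Z(I)-\langle A,PAQ^\top\rangle=\tfrac12\|A-PAQ^\top\|_F^2=\tfrac12\,\#\{(i,j):A_{ij}\ne A_{\sigma(i)\tau(j)}\}. \tag{9}$$

Since $A$ is symmetric, $L(P,Q)=L(Q,P)$. We bound $L$ in two cases.

**Case 1: Both permutations map every class to itself.**

Suppose that $\sigma$ swaps $\alpha$ pairs and $\tau$ swaps $\beta$ pairs. If $i$ and $j$ both lie in pairs, the entry $(i,j)$ is counted in (9) precisely when exactly one of $\sigma(i)\ne i$ and $\tau(j)\ne j$ holds. If one index lies in a pair and the other in $M$, the entry is counted precisely when the former index is moved. No other entry is counted. Hence

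$$L(P,Q)=2\alpha(m-\beta)+2\beta(m-\alpha)+2m(\alpha+\beta). \tag{10}$$

The last term equals $m(2n-\mathrm{Tr}(P)-\mathrm{Tr}(Q))$, so (4) holds with $c_n=m$ for these $P,Q$. Setting $\alpha=m$ gives $L(R,Q)=4m^2$ for every $\beta$. In particular, the gap of $R$ is $L(R,R)=4m^2$.

**Case 2: Some vertex leaves its class.**

For each of $\sigma$ and $\tau$, count the vertices that it sends out of their class, and let $k\ge1$ be the larger count. By symmetry, assume that it belongs to $\sigma$.

For each of these $k$ vertices $i$, at least $n-8m-3\ge n/2$ indices $j$ satisfy $j\in W\setminus\{i\}$ and $\tau(j)\in W\setminus\{i,\sigma(i)\}$. For such $(i,j)$, the entries $A_{ij}$ and $A_{\sigma(i)\tau(j)}$ are both set by coins. The two coins are distinct, because only the first involves the class of $i$. This gives at least $kn/2$ comparisons between distinct coins.

A coin sets at most four entries, so it occurs in at most eight comparisons. Greedy selection therefore yields $N\ge kn/32$ comparisons, no two of which share a coin. Each is a disagreement with probability $1/2$, independently of the others. Hoeffding's inequality (Hoeffding, 1963) gives $\mathbb P(\mathrm{Binom}(N,1/2)\le N/4)\le e^{-N/8}$, and so

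$$\mathbb P\big(L(P,Q)\le kn/256\big)\le e^{-kn/256}. \tag{11}$$

Each of $\sigma,\tau$ moves at most $k+2m\le3mk$ vertices, and is thus a product of at most $3mk$ transpositions. Hence at most $n^{12mk}$ pairs $(P,Q)$ have a given value of $k$. For large $n$ we have $\sum_{k\ge1}(n^{12m}e^{-n/256})^k<1$, so some outcome of the coins avoids all the events in (11). Fix this outcome. If also $n\ge1536m^2$, every pair in Case 2 satisfies

$$L(P,Q)>6m^2k\ge\max\big\{4m^2,\ m(2n-\mathrm{Tr}(P)-\mathrm{Tr}(Q))\big\}. \tag{12}$$

Together, the two cases show that $(A,A)$ is $m$-separated and that $L(R,Q)\ge L(R,R)=4m^2$ for every $Q\in\Pi_{n\times n}$. Therefore

$$\langle\nabla\mathcal Z(R),Q-R\rangle=2\big(L(R,R)-L(R,Q)\big)\le0. \tag{13}$$

Taking convex combinations extends (13) to all of $\mathcal B_n$, so $R$ is stationary. □
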